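# Decomposing Graphs and Matrices with Hard Capacities and Few Extra Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a weighted graph with $n$ nodes can be partitioned into $\beta$ blocks of capacity $\kappa$ by cutting edges of total cost opt. This cost cannot be approximated within any finite factor unless $\mathcal P=\mathcal{NP}$, and the usual remedy is to enlarge the blocks. We show that the capacity can be kept exactly if $O(\log^2\beta)$ extra blocks are allowed: such a partition of cost $O(\log n)\cdot\mathrm{opt}$ can be found in polynomial time. As a consequence, partitioning a connected unweighted graph into $\beta$ parts of exactly equal size has an $O(\log n)$-approximation if $\beta\ge n^{2/3}\log^{1/3}n$, or if the degrees are bounded and $\beta\ge\sqrt{n\log n}$. Neither exponent of $n$ can be lowered unless $\mathcal P=\mathcal{NP}$. The method also brings a matrix with $m$ rows and at most $r$ nonzeros per row into bordered block diagonal form. It uses $O(\log^2\beta)$ extra blocks, keeps the capacity, and misses the optimal border size by a factor of $O(r\log(rm))$. For arbitrary matrices a randomized version has the factor $O(\sqrt\kappa\log\kappa)$.

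**Keywords.** matrix decomposition, balanced graph partitioning, bin packing, approximation algorithms

**Mathematics Subject Classification (MSC 2020).** 90C27, 68W25, 65F50

## 1 Introduction

The *matrix decomposition problem* of Borndörfer, Ferreira, and Martin [1998] asks to distribute the rows of a matrix over $\beta$ *blocks* of at most $\kappa$ rows each, so that no column has nonzeros in two blocks. The rows left over form the *border*, which is to be made small. Its counterpart for graphs is the *capacitated partitioning problem*: split a node-weighted graph into $\beta$ blocks of weight at most $\kappa$, minimizing the cost of the edges between blocks.

Both problems combine two tasks. The instance has to be cut cheaply into small pieces, and the pieces have to be packed into the blocks. The second task appears in the work of Borndörfer, Ferreira, and Martin in their bin-packing inequalities and their bin-packing heuristic. Taken alone, bin packing can be solved up to a polylogarithmic number of extra bins, see Karmarkar and Karp [1982] and Hoberg and Rothvoss [2017]. Here, however, the item sizes depend on the cut, and a cheap cut may produce items that pack badly. We show that the additive guarantee survives.

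Throughout, $\beta\ge2$ and $\kappa\ge2$, and $\beta$ is at most the number of nodes or rows.

**1.1 Theorem (Graphs)** *Let $G$ be a graph with $n$ nodes. Let the capacity $\kappa$, the node weights, and the edge costs be non-negative integers encoded in binary. Suppose that $G$ has a partition into at most $\beta$ blocks of weight at most $\kappa$, and let* opt *be the least cost of one.*

*(i) A partition into $\beta+O(\log^2\beta)$ blocks of weight at most $\kappa$ and of cost $O(\log n)\cdot\mathrm{opt}$ can be found in polynomial time.*

*(ii) A partition into $\beta+O(\log\beta)$ blocks of weight at most $\kappa$ and of cost $O(\log n\log\beta)\cdot\mathrm{opt}$ can be found in expected polynomial time.*

**1.2 Theorem (Matrices)** *Let $A$ be a matrix with $m$ rows, and let $b$ be the smallest border size for $\beta$ blocks of capacity $\kappa$. A decomposition into $\beta+O(\log^2\beta)$ blocks of capacity $\kappa$ with a border of at most $\rho b$ rows can be found in polynomial time, where*

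*(i) $\rho=O(r\log(rm))$ if each row has at most $r$ nonzeros;*

*(ii) $\rho=O(\sqrt\kappa\log\kappa)$ for arbitrary $A$, by a randomized algorithm that succeeds with high probability.*

*With only $\beta$ blocks, the same algorithms achieve a border of $\rho b+O(\kappa\log^2\beta)$ rows.*

Theorem 1.1 has a consequence for *perfectly balanced partitioning*, where nothing is relaxed. Here a simple graph with unit costs and $n=\beta\kappa$ nodes is to be split into $\beta$ parts of exactly $\kappa$ nodes.

**1.3 Theorem (Perfect Balance)** *Consider perfectly balanced partitioning of connected graphs.*

*(i) It can be approximated in polynomial time within $O(\log n+n^2\beta^{-3}\log^2\beta)$, and for bounded degrees within $O(\log n+n\beta^{-2}\log^2\beta)$.*

*(ii) Fix a rational $a\in(0,1)$ and $\varepsilon>0$, and let $\beta=n^a$. Approximation within $n^{2-3a-\varepsilon}$ is $\mathcal{NP}$-hard if this exponent is positive. The same holds for $n^{1-2a-\varepsilon}$ on graphs whose degrees are bounded by a suitable absolute constant.*

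This determines the best exponent of the ratio for each such $a$. The ratio changes from polynomial to logarithmic at $a=2/3$, and for bounded degrees at $a=1/2$.

Earlier work mostly relaxes the capacity. Andreev and Räcke [2006] show that perfectly balanced partitioning of possibly disconnected graphs admits no finite ratio unless $\mathcal P=\mathcal{NP}$. They obtain a polylogarithmic ratio with blocks of size $(1+\varepsilon)\kappa$. Feldmann and Foschini [2015] improve this ratio to $O(\log n)$, in polynomial time for fixed $\varepsilon$. Feldmann [2013] shows that such algorithms cannot be polynomial in $1/\varepsilon$ unless $\mathcal P=\mathcal{NP}$. Krauthgamer, Naor, and Schwartz [2009] reach $O(\sqrt{\log n\log\beta})$ with blocks of size $2\kappa$.

If the number of blocks is free, Lee [2019] keeps the capacity and has ratio $O(\log\kappa)$ for unweighted graphs. Merging his pieces greedily gives at most $2\beta$ blocks. We know of no earlier polylogarithmic ratio with exact capacity and $\beta+o(\beta)$ blocks. For matrices, exact methods have been developed further by Bastubbe and Lübbecke [2020] and by Furini, Ljubić, Malaguti, and Paronuzzi [2022]. A polylogarithmic ratio in Theorem 1.2 (ii) is not to be expected, since by Lee [2019] it would yield one for the densest $k$-subgraph problem.

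The closest predecessor of our method is that of Feldmann and Foschini, who also combine the trees of Räcke [2008], dynamic programming, and bin packing. They enumerate rounded size distributions of the pieces, and this rounding causes their loss in capacity. We do not round sizes. We compute many cheap partitions whose size distributions pack well *on average*, and then splice them into one.

Section 2 gives a common formulation of the two problems. Section 3 contains the averaging and splicing argument, and Section 4 applies it to graphs and matrices. Section 5 deals with the case in which no extra block is allowed.

## 2 Formulation and Related Problems

Consider a hypergraph $(V,E)$ with $n$ nodes, integer weights $0\le w_v\le\kappa$, and non-negative integer costs $c_e$. By a *partition* we mean a partition $P$ of $V$ into *pieces* of weight at most $\kappa$. Its cost $c(P)$ is the total cost of the hyperedges that meet more than one piece. We say that $P$ *fits into $\beta$ blocks* if its pieces can be merged into at most $\beta$ sets of weight at most $\kappa$. Merging does not increase the cost.

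Matrix decomposition is modelled by a hypergraph $H(A)$. It has a node of weight 1 for each row and a node of weight 0 for each nonzero column. Each row, together with the columns in its support, forms a hyperedge of cost 1.

- A partition $P$ of $H(A)$ yields a decomposition with at most one block per piece and $c(P)$ border rows. The border consists of the rows whose hyperedges are cut.
- A decomposition with border $Y$ yields a partition of cost at most $|Y|$. Each block forms a piece together with the columns it uses, and all other nodes become singletons.

We next turn to fractional bin packing. A *list* is a finitely supported function $\mu:(0,1]\to\mathbb R_{\ge0}$, where $\mu(a)$ is the amount of items of size $a$. We write

$$
N_\mu(s):=\sum_{a\ge s}\mu(a),\qquad W_\mu(s):=\sum_{a\ge s}a\,\mu(a),\qquad \operatorname{vol}(\mu):=\sum_a a\,\mu(a).
$$

The list $\mu_P$ of a partition has one item of size $w(S)/\kappa$ for each piece $S$ of positive weight. A *configuration* is an integral list of volume at most 1. The linear program of Gilmore and Gomory [1961] has one variable for each configuration $K$, and its value is

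$$
\operatorname{lp}(\mu):=\min\Big\{\sum_K y_K:\ \sum_K y_KK=\mu,\ y\ge0\Big\}.
$$

Clearly lp is subadditive and positively homogeneous, and $\operatorname{lp}(\mu)\ge\operatorname{vol}(\mu)$.

**2.1 Lemma (Fractional Packing)**

*(i) Replacing some amount of items of size $a$ by the same amount of copies of an integral list of volume at most $a$ does not increase* lp.

*(ii) If $N_{\mu'}(s)\le N_\mu(s)$ for all $s$, then $\operatorname{lp}(\mu')\le\operatorname{lp}(\mu)$.*

*(iii) Let $0<\sigma<1$, and let $\mu_{>\sigma}$ consist of the items of $\mu$ larger than $\sigma$. Then*

$$
\operatorname{lp}(\mu)\le\max\{\operatorname{lp}(\mu_{>\sigma}),\ \operatorname{vol}(\mu)/(1-\sigma)\}.
$$

**Proof.** (i) Let $\theta$ be the amount. In the configurations of an optimal solution, replace each occurrence of $a$ with probability $\theta/\mu(a)$. The results are configurations, and taking expectations gives a solution of the same value for the new list.

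(ii) Match the two lists in order of decreasing size. Then $\mu'$ arises from $\mu$ by shrinking and deleting items, so (i) applies.

(iii) Let $B$ be the right-hand side. Consider all $y\ge0$ with $\sum y_K=B$ and $\mu_{>\sigma}\le\sum y_KK\le\mu$, where the empty configuration is allowed. Choose one that packs the largest volume. If an item of size at most $\sigma$ is left over, every configuration in use has volume above $1-\sigma$. The packed volume then exceeds $\operatorname{vol}(\mu)$, which is impossible. $\square$

We use the following two known results.

**2.2 Theorem (Karmarkar and Karp [1982]; Hoberg and Rothvoss [2017])** *An explicitly given integral list $\mu$ with $\operatorname{lp}(\mu)\le B$, $B\ge2$, can be packed into $B+O(\log^2B)$ unit bins in polynomial time, and into $B+O(\log B)$ unit bins in expected polynomial time.*

**2.3 Theorem (Räcke [2008])** *For a graph $(V,E)$ with non-negative costs $c$ one can compute in polynomial time a probability distribution on polynomially many trees $T$ with non-negative edge costs $c_T$. Their node sets contain $V$, and they have the following property. For $S\subseteq V$, let $f_T(S)$ be the least cost of a set of tree edges that separates $S$ from $V\setminus S$. Then*

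$$
c(\delta(S))\le f_T(S)\ \text{ for every }T,\qquad \mathbb E_T f_T(S)\le\alpha\,c(\delta(S)),
$$

*where $\alpha=O(\log n)$, $\alpha\ge1$, and $\delta(S)$ is the set of graph edges leaving $S$.*

## 3 Averaging and Splicing

A *price function of range $\Pi$* is a nondecreasing map $\pi:\{0,\dots,\kappa\}\to\{0,\dots,\Pi\}$ with $\pi(0)=0$. It is specified by its at most $\Pi$ jumps. The price of a partition is $\pi(P):=\sum_{S\in P}\pi(w(S))$.

A family $\mathcal F$ of partitions is *priceable* if we can find a member of least price, or detect that $\mathcal F$ is empty, in time polynomial in $\Pi$ and the input size. Let $c(\mathcal F)$ be the largest cost of a member. The aim of this section is the following reduction, which holds for all hypergraphs.

**3.1 Theorem (Reduction to Bin Packing)** *Let $\mathcal F$ be priceable, let $t\ge1$ be an integer, and put $h:=\lceil\log_2(t\beta)\rceil$. In time polynomial in $t$, $\beta$, and the input size, one can either conclude that no member of $\mathcal F$ fits into $\beta$ blocks, or find a partition $P$ with*

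$$
c(P)\le(t+1)\,c(\mathcal F)\qquad\text{and}\qquad\operatorname{lp}(\mu_P)\le\beta+\frac{12(h+1)^2}{t}.
$$

We may assume that $\mathcal F\neq\emptyset$ and $w(V)\le\beta\kappa$, since otherwise the first alternative holds.

### 3.1 Averaging

The first step uses exponential weights in the manner of Plotkin, Shmoys, and Tardos [1995]. There is one constraint for every size threshold. Their number may be exponential, but the weights are step functions with few steps.

**3.2 Lemma (Averaging)** *In the time stated in Theorem 3.1 one can either conclude that no member of $\mathcal F$ fits into $\beta$ blocks, or find $P_1,\dots,P_R\in\mathcal F$ with*

$$
\operatorname{lp}\Big(\frac1R\sum_{i=1}^R\mu_{P_i}\Big)\le\beta+\frac1t .
$$

**Proof.** Let $\mathcal K$ be the set of multisets of at most $n$ positive integers with sum at most $\kappa$. For $s\in\{1,\dots,\kappa\}$, let $n_K(s)$ count the elements of $K$ that are at least $s$, and let $n_P(s)$ count the pieces of $P$ of weight at least $s$. Functions on $\{0,\dots,\kappa\}$ are extended to multisets and partitions by summation. Put

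$$
\varepsilon:=\frac1{3t},\qquad\Pi:=3tn,\qquad\eta:=\frac{\varepsilon}{(n\beta)^2},\qquad\lambda:=\ln(1+\eta).
$$

Round $i$ produces $P_i\in\mathcal F$ and $K_i\in\mathcal K$, and with them the integers

$$
g_i(s):=n_{P_i}(s)-\beta\,n_{K_i}(s)\in[-n\beta,n\beta].
$$

At the start of round $i$, threshold $s$ has weight $q_i(s):=(1+\eta)^{g_1(s)+\dots+g_{i-1}(s)}$. Let $p$ be the probability distribution proportional to $q_i$, and define

$$
\varphi(a):=\sum_{s\le a}p(s),\qquad\pi(a):=\lfloor\Pi\varphi(a)\rfloor .
$$

Choose $P_i\in\mathcal F$ of least price and $K_i\in\mathcal K$ of greatest price.

If a partition fits into $\beta$ blocks, the positive piece weights in each block form a member of $\mathcal K$. Its price is therefore at most $\beta\pi(K_i)$. Hence we may stop with the first alternative if $\pi(P_i)>\beta\pi(K_i)$. Otherwise $\Pi\varphi(P_i)\le\pi(P_i)+n\le\beta\Pi\varphi(K_i)+n$, and so

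$$
\sum_sp(s)g_i(s)=\varphi(P_i)-\beta\varphi(K_i)\le\frac n\Pi=\varepsilon. \tag{1}
$$

We have $|\lambda g_i(s)|\le1$ and $\lambda g_i(s)^2\le\varepsilon$. Thus (1) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give

$$
\sum_sq_{i+1}(s)\le e^{2\lambda\varepsilon}\sum_sq_i(s).
$$

The initial total weight is $\kappa$. After $R\ge\ln\kappa/(\lambda\varepsilon)$ rounds, every threshold therefore satisfies

$$
\frac1R\sum_{i=1}^Rg_i(s)\le\frac{\ln\kappa}{\lambda R}+2\varepsilon\le\frac1t. \tag{2}
$$

Divide the elements of each $K_i$ by $\kappa$ to obtain configurations. Form a list from $\beta/R$ copies of each of them and an amount $1/t$ of items of size 1. Its lp-value is at most $\beta+1/t$. By (2) and Lemma 2.1 (ii), the same bound holds for $\frac1R\sum_i\mu_{P_i}$.

It remains to check the running time. We can take $R=O(t^2n^2\beta^2\log\kappa)$. The weights are rationals of polynomial length, and they are constant on each of at most $2nR+1$ intervals. The jumps of $\pi$ can thus be found by binary search. The elements of $K_i$ may be taken among the jump points. So $K_i$ is found by a dynamic program that stores the least sum for each number of elements up to $n$ and each total price up to $n\Pi$. $\square$

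### 3.2 Splicing

It may happen that none of the $P_i$ packs well. Their common refinement does, but it can be $R$ times as expensive. We shall instead cut along $P_1$ and let each of its pieces follow only a few of the $P_i$. One such decision affects at most one block's worth of volume. This allows an iterated grouping argument of the kind introduced by Karmarkar and Karp [1982]. Eisenbrand, Pálvölgyi, and Rothvoß [2013] explain such arguments in terms of the discrepancy of initial segments.

**3.3 Lemma (Selection)** *Let $J$ be a finite set. Each $j\in J$ has $R$ options, where option $i$ consists of a cost $c_{ji}$ and an integral list $\mu_{ji}$. Suppose that all options of $j$ have the same volume $v_j\le1$, and that $\sum_jv_j\le2^h$ for an integer $h\ge1$. Put $\mu:=\frac1R\sum_{j,i}\mu_{ji}$. In polynomial time one can select one option for each $j$ so that the total cost is at most $\frac1R\sum_{j,i}c_{ji}$ and the sum $\mu'$ of the selected lists satisfies*

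$$
|W_{\mu'}(s)-W_\mu(s)|\le3h\qquad\text{for all }s .
$$

**Proof.** We maintain $x\ge0$ with $\sum_ix_{ji}=1$ for all $j$, starting from $x_{ji}=1/R$. The current list is $\sum x_{ji}\mu_{ji}$. Call $j$ *open* if at least two of its variables are positive, and let $U$ be the sum of $v_j$ over the open $j$. While $U>2$ we perform the following phase.

Take all items of all options with $j$ open and $x_{ji}>0$, and sort them by nonincreasing size. An item of size $a$ in option $(j,i)$ has *load* $ax_{ji}\in(0,1]$. The loads add up to $U$. Cut the sequence into consecutive groups, closing a group as soon as its load reaches 2. Every group has load below 3, and the number $g$ of groups is at most $\lceil U/2\rceil$.

Now minimize the cost over non-negative values of these variables, subject to $\sum_ix_{ji}=1$ for each open $j$ and to keeping the load of every group. The present $x$ is feasible. We replace it by an optimal vertex, so the cost does not increase.

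A vertex has no more positive variables than there are equations. Hence at most $g$ indices remain open, and the new value of $U$ is at most $\lceil U/2\rceil$. There are thus at most $h-1$ phases.

The items of size at least $s$ form an initial segment of the sequence. It consists of whole groups and at most one partial group. The load of that part lies in $[0,3)$ both before and after the phase. So a phase changes $W(s)$ of the current list by less than 3.

Once $U\le2$, select a cheapest option for each open $j$. This does not increase the cost and changes $W(s)$ by at most 2. The total change is at most $3(h-1)+2\le3h$. $\square$

**3.4 Lemma (Stability)** *The lists in Lemma 3.3 satisfy $\operatorname{lp}(\mu')\le\operatorname{lp}(\mu)+12h(h+1)$.*

**Proof.** Every list $\nu$ satisfies

$$
N_\nu(s)=\frac{W_\nu(s)}s-\int_s^1\frac{W_\nu(a)}{a^2}\,da,
$$

as one checks for a single item. Consequently $N_{\mu'}(s)\le N_\mu(s)+6h/s$.

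Let $\xi$ consist of $12h\cdot2^k$ items of size $2^{-k}$ for each $k=0,\dots,h$. These items fill exactly $12h(h+1)$ bins. Put $\sigma:=2^{-h-1}$. If $2^{-k-1}<s\le2^{-k}$ with $k\le h$, then $N_\xi(s)\ge12h\cdot2^k>6h/s$. Therefore

$$
N_{\mu'_{>\sigma}}(s)\le N_{\mu+\xi}(s)
$$

for all $s>\sigma$. The inequality extends to $s\le\sigma$, because the left side is constant up to a point beyond $\sigma$ and the right side is nonincreasing. Lemma 2.1 (ii) gives

$$
\operatorname{lp}(\mu'_{>\sigma})\le\operatorname{lp}(\mu)+12h(h+1).
$$

Moreover, $\operatorname{vol}(\mu')=\operatorname{vol}(\mu)\le2^h$. Hence $\operatorname{vol}(\mu')/(1-\sigma)\le(1+2\sigma)\operatorname{vol}(\mu)\le\operatorname{lp}(\mu)+1$. The claim follows from Lemma 2.1 (iii). $\square$

**Proof of Theorem 3.1.** Suppose that Lemma 3.2 returns $P_1,\dots,P_R$. Let $J$ contain $t$ copies of each piece $S$ of $P_1$. Option $i$ of such a copy is the trace of $P_i$ on $S$. Its list is that of the sets $S\cap S'$, $S'\in P_i$, and has volume $w(S)/\kappa\le1$. Its cost is that of the hyperedges that lie inside $S$ and are cut by $P_i$.

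The total volume is at most $t\beta\le2^h$, and $\frac1R\sum c_{ji}\le t\,c(\mathcal F)$. The list $\mu$ of Lemma 3.3 arises from $\frac tR\sum_i\mu_{P_i}$ by splitting items. So $\operatorname{lp}(\mu)\le t\beta+1$ by Lemma 2.1 (i).

Apply Lemma 3.3. Define $P$ on each piece $S$ of $P_1$ as the common refinement of the $t$ traces selected for the copies of $S$. A hyperedge cut by $P$ is either cut by $P_1$, or it lies inside some $S$ and is cut by a selected trace. Hence $c(P)\le(t+1)c(\mathcal F)$.

Finally, $t\mu_P$ arises from $\mu'$ by splitting items. Lemmas 2.1 (i) and 3.4 yield

$$
t\operatorname{lp}(\mu_P)\le t\beta+1+12h(h+1)\le t\beta+12(h+1)^2.\qquad\square
$$

## 4 The Algorithms

We now need priceable families whose members are all cheap and one of whose members fits.

### 4.1 Graphs

**4.1 Lemma (Tree Families)** *For a graph one can construct in polynomial time a collection of priceable families with the following property. For every partition $P^*$, some family $\mathcal F$ in the collection contains a refinement of $P^*$ and satisfies $c(\mathcal F)\le8\alpha\,c(P^*)$.*

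**Proof.** Let $T$ be a tree from Theorem 2.3 with $\ell$ edges, and give weight 0 to its nodes outside $V$. Let $C$ be a power of two between $1/4$ and $4\alpha(c(E)+1)$. Consider the sets $F$ of tree edges for which all components of $T-F$ have weight at most $\kappa$ and

$$
\sum_{e\in F}\lfloor\ell\,c_T(e)/C\rfloor\le\ell. \tag{3}
$$

The family $\mathcal F(T,C)$ consists of the partitions of $V$ induced by these sets. Condition (3) holds if $c_T(F)\le C$, and it implies $c_T(F)\le2C$. Each edge of $F$ borders two components, so the induced partition $P$ satisfies

$$
c(P)=\frac12\sum_{S\in P}c(\delta(S))\le\frac12\sum_{S\in P}f_T(S)\le c_T(F)\le2C.
$$

To price the family, root $T$ and attach the child subtrees of each node one at a time. For each partial subtree, each $x\le\ell$, and each $y\le n\Pi$, store the least possible weight of the root component. The minimum is over edge sets of rounded cost at most $x$ whose other components have weight at most $\kappa$ each and total price at most $y$.

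When a child is attached, its edge is either kept or cut. In the first case the two root weights are added. In the second case the child's root component must have weight at most $\kappa$, and its price and the rounded edge cost are paid. At the end the last root component is closed in the same way. Since $\pi$ is nondecreasing, a lighter root component is never worse. The dynamic program is therefore exact, and its tables have polynomial size.

Given $P^*$, let $F_T$ be the union of cheapest separating edge sets in $T$ for the pieces of $P^*$. By Theorem 2.3, some tree has $c_T(F_T)\le2\alpha\,c(P^*)$, and $F_T$ induces a refinement of $P^*$. If $c(P^*)\ge1$, take the least power of two $C\ge2\alpha\,c(P^*)$. If $c(P^*)=0$, take $C=1/4$; then $c(\mathcal F)=0$, since costs are integers. $\square$

**Proof of Theorem 1.1.** Apply Theorem 3.1 to each family of Lemma 4.1, and keep the cheapest partition $P$ that is returned. A refinement of an optimal partition fits into $\beta$ blocks. Hence

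$$
c(P)\le8\alpha(t+1)\,\mathrm{opt}\qquad\text{and}\qquad\operatorname{lp}(\mu_P)\le\beta+O\big(\log^2(t\beta)/t\big). \tag{4}
$$

Pack the pieces by Theorem 2.2, putting pieces of weight 0 anywhere. The choice $t=1$ proves (i), and $t=\lceil\log_2\beta\rceil$ proves (ii). $\square$

**4.2 Remark** If $t$ is a sufficiently large multiple of $\log^2\beta$, then (4) gives $\operatorname{lp}(\mu_P)\le\beta+1$ at cost $O(\log n\log^2\beta)\cdot\mathrm{opt}$. Any algorithm for rounding the Gilmore–Gomory program thus carries over to graph partitioning, with a polylogarithmic ratio and a loss of one in the fractional number of blocks.

### 4.2 Matrices

We first store the border rows in auxiliary blocks and dissolve these afterwards.

**4.3 Lemma (Border)** *Let $\mathcal F$ be a priceable family for $H(A)$ and let $C\in\{0,\dots,m\}$. Suppose that $c(\mathcal F)\le C$ and that some member of $\mathcal F$ fits into $\beta':=\beta+\lceil C/\kappa\rceil$ blocks. Then one can find in polynomial time a decomposition into $\beta+O(\log^2\beta)$ blocks of capacity $\kappa$ with $O(C)$ border rows.*

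**Proof.** Theorem 3.1 with $t=1$ and Theorem 2.2 give a decomposition with at most $2C$ border rows and $\beta'+O(\log^2\beta')$ blocks. Put $u:=\lfloor C/\kappa\rfloor$. Since $\beta'\le\beta+u+1\le\beta(u+2)$, the number of blocks is at most $\beta+O(\log^2\beta)+O(u)$. Moving $O(u)$ blocks into the border adds $O(C)$ rows. $\square$

**Proof of Theorem 1.2.** For each part we describe polynomially many families. The algorithm tries each of them with each $C$ and keeps the best result. It therefore suffices to satisfy the hypotheses of Lemma 4.3 once, with $C=O(\rho b)$. Fix an optimal decomposition with border $X$, $|X|=b$. The last sentence of the theorem follows by moving the extra blocks into the border.

(i) Consider the bipartite graph on the nodes of $H(A)$ that has a unit-cost edge for each nonzero of $A$. A partition costs no more in $H(A)$ than in this graph. The optimal decomposition yields a partition of graph cost at most $rb$ that fits into $\beta+\lceil b/\kappa\rceil$ blocks. Lemma 4.1 supplies a family that works with $C=\min\{m,\lfloor8\alpha rb\rfloor\}\ge b$. The graph has at most $m+rm$ nodes, so $\alpha=O(\log(rm))$.

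(ii) We work in the graph $\Gamma$ on the rows in which two rows are adjacent if they have a nonzero in a common column. We use two known algorithms.

- Lee [2019, Theorem 1.1 of the arXiv version] finds a node set $X_0$ whose deletion leaves components of size at most $2\kappa$. Its size is within $O(\log\kappa)$ of the smallest set that leaves components of size at most $\kappa$. Thus $|X_0|=O(\log\kappa)\,b$.
- Call $(L,S,L')$ a *separation* of a node set $U$ if these sets partition $U$ and no edge joins $L$ to $L'$. Its *ratio* is $|S|/(\min\{|L|,|L'|\}+|S|)$, where the denominator must be positive. Feige, Hajiaghayi, and Lee [2008] approximate the least ratio within $O(\sqrt{\log|U|})$. For $|U|\le2\kappa$ we need only a factor $\gamma=O(\log\kappa)$.

What follows adapts the sparse-cut decompositions that Feige, Krauthgamer, and Nissim [2000] and Räcke, Schwartz, and Stotz [2018] use for bisection. Put $\Lambda:=\sqrt\kappa\log_2(2\kappa)$.

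Treat each component $D$ of $\Gamma-X_0$ as follows. As long as the second algorithm finds a separation of ratio at most $\gamma/\Lambda$ in a remaining component, delete its set $S$. This set is non-empty, because the component is connected. Let $S_D$ be the set of all rows deleted from $D$.

Charge each deletion to the rows in $S$ and in the smaller side, at most $\gamma/\Lambda$ per row. A charged row is either deleted or its component is at least halved. So a row is charged at most $\log_2(2\kappa)+1$ times, and $|S_D|=O(\sqrt\kappa\log\kappa)$. In each component of $D-S_D$, all separations have ratio above $1/\Lambda$.

Now consider the decompositions obtained in the following way. Put $X_0$ into the border. For each $D$, either keep $D$ as one *group*, or put $S_D$ into the border and take the components of $D-S_D$ as groups. Finally shrink each group to any size between 0 and $\kappa$ by moving its last rows into the border.

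Let $\mathcal F_C$ consist of the partitions of $H(A)$ that come from such decompositions with at most $C$ border rows. Price and border size are both sums over $X_0$ and the sets $D$. Once it is decided whether $D$ is split, they are sums over its groups, plus a fixed term. A dynamic program with the border size as its state therefore prices $\mathcal F_C$.

We exhibit a member that fits. If $D\cap X=\emptyset$, then $D$ is connected and avoids the optimal border. It thus lies in one optimal block, and we keep it whole. We split each of the at most $b$ other sets $D$.

Let $U$ be a group of a split set. The optimal blocks divide $U\setminus X$ into mutually non-adjacent parts. Let $p\geq 0$ be the largest size of a part. We shrink $U$ to size $p$. Assigning each part in turn to the currently smaller of two sides gives a separation $(L,U\cap X,L')$ whose sides differ in size by at most $p$. Hence

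$$
\min\{|L|,|L'|\}+|U\cap X|\ge(|U|-p)/2 .
$$

The bound on the ratio now gives $|U|-p\le2\Lambda|U\cap X|$. The size $C$ of the resulting border therefore satisfies

$$
C\le|X_0|+b\cdot O(\sqrt\kappa\log\kappa)+2\Lambda b=O(\sqrt\kappa\log\kappa)\,b .
$$

Each final group has the size of the intersection of the original group with some optimal block. Assign it to that block. The original groups are disjoint, so no block receives more than $\kappa$ rows. The border rows fit into $\lceil C/\kappa\rceil$ further blocks. Thus $\mathcal F_C$ satisfies the hypotheses of Lemma 4.3. $\square$

## 5 Keeping the Number of Blocks

**Proof of Theorem 1.3 (i).** Apply Theorem 1.1 (i) and move the nodes of the extra blocks into the free places of $\beta$ remaining blocks. Since $n=\beta\kappa$, this gives a perfectly balanced partition. Only edges inside the extra blocks can become newly cut. There are $O(\kappa^2\log^2\beta)$ of them, and $O(\kappa\log^2\beta)$ if the degrees are bounded. A connected graph has $\mathrm{opt}\ge\beta-1$. Substituting $\kappa=n/\beta$ gives the two ratios. $\square$

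The lower bounds use the reduction of Andreev and Räcke [2006], scaled in the way of Feldmann [2013]. An instance of 3-Partition consists of integers $a_1,\dots,a_{3p}$ with $B/4<a_i<B/2$ and sum $pB$. It asks for a division into $p$ sets of sum $B$. The problem is $\mathcal{NP}$-hard in unary encoding, see Garey and Johnson [1979].

A graph has *expansion* $\psi$ if every set $S$ of at most half of its nodes is left by at least $\psi|S|$ edges. For a suitable constant degree $d$, graphs of constant positive expansion and of any sufficiently large order can be constructed in polynomial time, see Alon [2021].

**Proof of Theorem 1.3 (ii).** Write $a=e/f$ with positive integers $e<f$. For a large constant $k$ put

$$
Z:=(2pB)^k,\qquad\beta:=Z^e,\qquad\kappa:=Z^{f-e},\qquad Q:=\kappa/B .
$$

Then $n=\beta\kappa$ satisfies $\beta=n^a$, and $p\le\beta$ and $2B\le n^{1/k}$.

Take one *gadget* with $Qa_i$ nodes for each $i$, and $\beta-p$ gadgets with $\kappa$ nodes. The gadgets are cliques in the general case, so that $\psi\ge Q/2$. They are expanders of degree $d$ in the bounded-degree case. Connect them in a chain by single edges. If the 3-Partition instance is solvable, some perfectly balanced partition cuts only chain edges and has cost at most $3\beta$.

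Suppose that it is not solvable, and consider any perfectly balanced partition. Assign each gadget to a block containing the largest number of its nodes. Call its nodes outside this block *displaced*.

At least $Q$ nodes are displaced. Otherwise the gadgets assigned to any block would have total order less than $\kappa+Q$. This total is a multiple of $Q$, so it would be at most $\kappa$. The gadgets of order $\kappa$ would then occupy blocks of their own, and the other $p$ blocks would solve the 3-Partition instance.

The displaced nodes of a gadget that lie in one block make up at most half of the gadget. An edge leaves at most two such sets. Hence the cost is at least $\psi Q/2$.

The ratio between the two cases is thus at least $\psi Q/(6\beta)$. For cliques this is at least $n^{2-3a}/(12B^2)$, and for expanders it is $\Omega(n^{1-2a}/B)$. Choosing $k$ large proves both claims. $\square$

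The same construction shows that the dependence on $\kappa$ of the additive term in Theorem 1.2 is nearly optimal.

**5.1 Proposition (Additive Term)** *For each fixed $\varepsilon>0$ it is $\mathcal{NP}$-hard to distinguish matrices with $b=0$ from matrices with $b>\kappa^{1-\varepsilon}$, even if there are at most $d$ nonzeros per row and two per column.*

**Proof.** Put $\beta:=p$ and $\kappa:=QB$, where $Q$ is a sufficiently large fixed power of $2B$. Let $A$ be the node-edge incidence matrix of the disjoint union of the expander gadgets of orders $Qa_i$. A solvable instance gives $b=0$.

Otherwise consider a decomposition with border $X$, and count the border rows as displaced. As before, at least $Q$ rows are displaced. Take the displaced rows of one gadget that lie in one block. Every edge leaving this set ends in $X$. Summing over all such sets gives $\psi(Q-|X|)\le d|X|$. Hence $|X|\ge\psi Q/(\psi+d)>\kappa^{1-\varepsilon}$. $\square$

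## Summary and Conclusions

For graphs, a logarithmic guarantee on the cut is compatible with exact capacities and a polylogarithmic additive error in the number of blocks. The same holds for matrices with a bounded number of nonzeros per row. The reduction behind these results asks only that a monotone price on piece sizes can be minimized over a family of cheap partitions. It also locates the number of parts from which on perfectly balanced partitioning of connected graphs becomes approximable.

We have not obtained the ratio $O(\log n)$ and $O(\log\beta)$ extra blocks simultaneously, and we leave this open. We have also made no attempt to optimize the running times, which are polynomials of high degree.
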